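# What Partly Followed Advice Is Worth: Sharp Guarantees from Variation in Current Practice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker follows a recommendation with a known probability $\theta$ and otherwise keeps to a baseline policy. Optimal adherence-aware recommendations are known to do no worse than the baseline. We determine how much better they must do, in any finite Markov decision process, when the baseline pools several practices. Given the shares, state frequencies and returns of these practices, the worst-case optimal return over all consistent transitions and real rewards is the value of a linear program. A reweighted imitation of the practices earns this value without a model. Suppose further that returns are nonnegative and that each practice has frequency at least $1/\ell$ in every state it visits. For $\theta<1-1/\ell$, the guarantee is at least a constant times an explicit power mean of the returns. For $\theta>1-1/\ell$, it is at least a fraction $1-\ell(1-\theta)$ of the best return. For long-run average rewards and integer $\ell\ge2$, the order of the mean and the fraction are best possible. In that setting, the same threshold decides whether ignoring partial adherence can forfeit almost the entire return.

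## 1. Introduction

An organization that considers a recommendation system usually knows two things. Its staff will follow only part of the advice, and some of them already perform better than others. It would like to know how much of that difference advice can recover.

Grand-Clément and Pauphilet (2022) introduced the adherence-aware Markov decision process (MDP) for this setting. In each period, the decision maker (DM) takes the recommended action with probability $\theta$ and acts on a baseline policy otherwise. They show that recommending the policy that is optimal under full adherence can do harm. They also show that an optimal adherence-aware recommendation earns at least the baseline return. This leaves open the size of the gain, and the adherence level at which the harm sets in.

No gain can be promised without further information, since the baseline may be optimal. We use information that historical data naturally contain: the baseline is a pool of *practices*, such as those of different physicians, whose returns differ. Our contributions are as follows.

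**An exact guarantee that needs no model.** We give a linear program whose only inputs are $\theta$ and the shares, state frequencies and returns of the practices. Its solution tells the algorithm which practice to imitate in each state, and this advice earns exactly the value of the program. In some MDP with the same data, with rewards of either sign, no recommendation earns more (Theorem 4.1). The result covers discounted and average rewards. If only the distribution of returns is known, the exact worst case is an expectile of that distribution (Theorem 4.3).

**A sharp power law.** Suppose that returns are nonnegative and that each practice has frequency at least $1/\ell$ wherever it goes. Advice then raises the mean of the returns to a power mean, with no dependence on the number of states (Theorem 4.4). If a share $p$ of the practices has return one, the worst-case optimal return behaves as follows as $p\to0$, for average rewards and integer $\ell\ge2$ (Theorem 4.5).

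| Adherence | Worst-case optimal return |
|---|---|
| $\theta<1-1/\ell$ | of order $p^{\kappa}$, with $\kappa<1$ given by (4.4) |
| $\theta=1-1/\ell$ | of order $\ln\ln(1/p)/\ln(1/p)$ |
| $\theta>1-1/\ell$ | tends to $1-\ell(1-\theta)$ |

**A threshold for ignoring adherence.** Under the same assumptions, when $\theta>1-1/\ell$, the usual optimal policy retains a fraction $1-\ell(1-\theta)$ of its return as advice. When $\theta\le1-1/\ell$, it can earn almost nothing even though the baseline is almost optimal (Theorem 4.6).

Section 2 reviews related work and Section 3 presents the model. Section 4 contains the main results, Section 5 the extremal instances, and Section 6 extensions and limitations. The longer proofs are in the appendices.

## 2. Literature review

The model is that of Grand-Clément and Pauphilet (2022). The same mixture of policies appears in conservative policy iteration (Kakade and Langford 2002) and in exploration-conscious learning (Shani et al. 2019). Faros et al. (2023) and Chen et al. (2023) study how to learn adherence-aware advice by interaction. We ask what such advice is guaranteed to be worth.

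Weighting demonstrations by their returns is a standard idea in reinforcement learning (Peters and Schaal 2007, Hong et al. 2023). Our use of it rests on the classical convexity of the set of occupancy measures (Puterman 1994, Altman 1999). Partial adherence restricts the weightings that can be implemented, and our results quantify that restriction. Expectiles are due to Newey and Powell (1987). Theorem 4.3 uses their representation by weights of bounded ratio (Bellini et al. 2014).

The closest quantitative results concern biased random walks, in which a controller picks the next vertex of a graph with probability $\theta$. Azar et al. (1996) showed that a stationary probability $p$ can be raised to $p^{1-\Omega(\theta)}$ on regular graphs of bounded degree, and conjectured $p^{1-\theta}$ on all undirected graphs. Haslegrave et al. (2022) amended the conjecture to an asymptotic statement as $p\to0$, and proved the bound up to a factor of order the mixing time. Their key lemma compares a mixture of the maximum and the mean of nonnegative numbers with a power mean. Appendix B extends that comparison to signed numbers. Bukh and Dubroff (2026) use layered graphs to limit what a controller can do, and our extremal instances are similar in spirit. These works assume a reversible baseline and a controller who chooses the next state. We need neither assumption.

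Three other ideas informed our analysis. Bounded cycle length replaces reversibility in Mathieu (2006). Signed powers are the natural test functions for tug-of-war with noise (Peres and Sheffield 2008). The constraint in our linear program resembles the $A_1$ condition on weights (Muckenhoupt 1972). We use no theorem from these three papers.

## 3. Modeling a pooled baseline under partial adherence

### 3.1 Preliminaries

Consider an MDP with finite state and action sets, transition probabilities $P_{sas'}$, expected rewards $r_{sa}\in\mathbb R$, initial distribution $p_0$ and discount factor $\lambda\in(0,1]$. An *occupancy measure* is a probability distribution $x$ on state-action pairs such that

$$\sum_a x_{s'a}=(1-\lambda)p_{0,s'}+\lambda\sum_{s,a}x_{sa}P_{sas'}\qquad\text{for all }s'. \tag{3.1}$$

Its *return* is $\sum_{s,a}x_{sa}r_{sa}$. It belongs to the stationary policy $\pi$ if $x_{sa}=\pi_{sa}\sum_b x_{sb}$ for all $s,a$.

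If $\lambda<1$, each stationary policy $\pi$ has a unique occupancy measure, and its return $R(\pi)$ is $1-\lambda$ times the expected discounted reward. If $\lambda=1$, uniqueness holds when $\pi$ induces an irreducible chain, and $R(\pi)$ is the long-run average reward.

Fix an adherence level $\theta\in(0,1)$ and a stationary baseline $\pi_{\sf base}$. When $\lambda=1$, we always assume that the baseline induces an irreducible chain. A stationary recommendation $\pi_{\sf alg}$ produces the effective policy

$$\pi_{\sf eff}(\pi_{\sf alg})=\theta\pi_{\sf alg}+(1-\theta)\pi_{\sf base}.$$

This policy is irreducible whenever the baseline is, so its occupancy measure is always unique. The optimal adherence-aware return is

$$R^\star(\theta)=\max_{\pi_{\sf alg}}R\big(\pi_{\sf eff}(\pi_{\sf alg})\big).$$

### 3.2 Practices and records

A *practice* is an occupancy measure $x^i$. Write $R_i$ for its return and $d_i(s)=\sum_a x^i_{sa}$ for its state frequencies. When $d_i(s)>0$, its action distribution is $\pi_i(s)=x^i_{s\cdot}/d_i(s)$.

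An *instance* consists of an MDP, a baseline, and a decomposition

$$x^{\sf base}=\sum_{i=1}^n\omega_i x^i$$

of the baseline's occupancy measure, with positive *shares* $\omega_i$ that sum to one. The *records* of the instance are $(\omega_i,d_i,R_i)_{i\le n}$.

Put $\mu_s=\sum_i\omega_i d_i(s)$. For each state with $\mu_s>0$, define

$$I_s=\{i:d_i(s)>0\},\qquad \omega_{i|s}=\omega_i d_i(s)/\mu_s .$$

Then $\pi_{\sf base}(s)=\sum_{i\in I_s}\omega_{i|s}\pi_i(s)$ and $R(\pi_{\sf base})=\sum_i\omega_iR_i$. Thus the baseline is the policy obtained by merging the logs of all practices.

We call records *admissible* if:

- $d_i\ge(1-\lambda)p_0$ for every $i$;
- when $\lambda=1$, the graph joining states that are visited by a common practice is connected.

The records of any instance are admissible, by (3.1) and irreducibility.

We say that *recurrence times are at most $\ell$* if $d_i(s)\ge1/\ell$ whenever $d_i(s)>0$. The name comes from Kac's formula, by which the reciprocal of a stationary frequency is the mean time between visits. The condition restricts each practice separately. The pooled baseline may have arbitrarily many states and may mix arbitrarily slowly.

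### 3.3 Examples

*A population of DMs.* Each physician uses her own policy, and $\omega_i$ is her share of the patients. All patients start from $p_0$.

*Cyclic operations.* With deterministic transitions and $\lambda=1$, the measure $x^{\sf base}$ is a circulation and splits into cycles, such as routes or maintenance schedules. Each cycle is a practice, and $\ell$ is the greatest cycle length used.

*Random walks.* Let the actions be the neighbors of the current vertex in a connected undirected graph. The simple random walk pools, with equal shares, the practices that shuttle along one edge. Here $\ell=2$.

## 4. Analyzing the value of advice

### 4.1 The exact worst-case return

The algorithm would like to multiply the share of practice $i$ by a factor $f_i$. However, with probability $1-\theta$ the DM falls back on the original mixture. Writing $\bar f_s=\sum_j\omega_{j|s}f_j$, we are led to the linear program

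$$V(\theta)=\max_{f\in\mathbb R^n}\Big\{\sum_i\omega_if_iR_i\ :\ \sum_i\omega_if_i=1,\quad f_i\ge(1-\theta)\bar f_s\ \text{ whenever }d_i(s)>0\Big\}. \tag{4.1}$$

The vector $f=1$ is feasible, so $V(\theta)\ge R(\pi_{\sf base})$. Every feasible $f$ satisfies $\min_i f_i\ge(1-\theta)\min_i f_i$ and is therefore nonnegative. Hence the feasible set is compact and the maximum is attained.

**Theorem 4.1.** *Let $\lambda\in(0,1]$.*

1. *Consider any instance and an optimal solution $f$ of (4.1). In each state with $\mu_s>0$ and $\bar f_s>0$, recommend*
$$\pi_{\sf alg}(s)=\sum_{i\in I_s}\omega_{i|s}\,\frac{f_i-(1-\theta)\bar f_s}{\theta\bar f_s}\,\pi_i(s), \tag{4.2}$$
*and recommend anything elsewhere. The effective return is exactly $V(\theta)$. In particular, $R^\star(\theta)\ge V(\theta)$.*
2. *For any admissible records, there is an instance with these records, and with real rewards, in which $R^\star(\theta)=V(\theta)$.*

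The recommendation (4.2) uses neither the transition probabilities nor the one-period rewards. By the second statement, knowing them does not help in the worst case. That statement, and the later power-mean bounds, rest on the following dual certificate.

**Lemma 4.2.** *There are real numbers $Y_{is}$, defined when $d_i(s)>0$, such that for every practice $i$ and every state $s$ with $\mu_s>0$,*

$$\sum_{s'} d_i(s')Y_{is'}=R_i,\qquad \theta\max_{j\in I_s}Y_{js}+(1-\theta)\sum_{j\in I_s}\omega_{j|s}Y_{js}\le V(\theta). \tag{4.3}$$

*Proof.* Write the optimal dual multipliers of the inequalities in (4.1) as $\omega_id_i(s)z_{is}$, with $z_{is}\ge0$. By strong duality, the multiplier of the equality is $V(\theta)$. Put $\bar z_s=\sum_i\omega_{i|s}z_{is}$, and note that

$$\sum_{i,s}\omega_id_i(s)z_{is}\bar f_s=\sum_s\mu_s\bar z_s\bar f_s=\sum_{i,s}\omega_id_i(s)\bar z_sf_i .$$

The dual constraint for $f_i$ therefore reads

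$$R_i+\sum_sd_i(s)\big(z_{is}-(1-\theta)\bar z_s\big)=V(\theta).$$

Set $Y_{is}=V(\theta)-z_{is}+(1-\theta)\bar z_s$. This gives the equality in (4.3). The left side of the inequality equals $V(\theta)-\theta\min_{j\in I_s}z_{js}$, which is at most $V(\theta)$. ∎

*Proof of Theorem 4.1.* (1) The coefficients in (4.2) are nonnegative and sum to one. Where (4.2) applies, the effective policy is $\sum_i\omega_{i|s}(f_i/\bar f_s)\pi_i(s)$.

The convex combination $x^f=\sum_i\omega_if_ix^i$ satisfies (3.1). It gives state $s$ the mass $\mu_s\bar f_s$. Wherever this mass is positive, its conditional action distribution is the effective policy. By uniqueness, $x^f$ is the occupancy measure of the effective policy. Its return is $\sum_i\omega_if_iR_i=V(\theta)$.

(2) Take the states with $\mu_s>0$ and the actions $1,\dots,n$. In state $s$, an action $i\in I_s$ pays $Y_{is}$ and draws the next state from the distribution $(d_i-(1-\lambda)p_0)/\lambda$. Every other action duplicates an action in $I_s$.

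Then $x^i_{sa}=d_i(s)\mathbf 1\{a=i\}$ satisfies (3.1) and has return $R_i$. Let the baseline choose $i$ with probability $\omega_{i|s}$. By admissibility, it is irreducible when $\lambda=1$, and its occupancy measure is $\sum_i\omega_ix^i$.

By (4.3), the expected one-period reward is at most $V(\theta)$ in every state, whatever is recommended. So $R^\star(\theta)\le V(\theta)$, and statement 1 gives equality. ∎

### 4.2 Arbitrary recurrence times

Let $e_\theta$ be the unique solution of

$$\sum_i\omega_i(R_i-e_\theta)_+=(1-\theta)\sum_i\omega_i(e_\theta-R_i)_+ .$$

It is the expectile of level $1/(2-\theta)$ of the returns.

**Theorem 4.3.** *Fix $\lambda\in(0,1]$, shares $\omega_i$ and returns $R_i$. The infimum of $R^\star(\theta)$ over all instances with these shares and returns, and with real rewards, is $e_\theta$.*

The proof is in Appendix A. Advice thus strictly improves on the baseline whenever two returns differ, but the gain can be modest. If a share $p$ has return one and the rest has return zero, then $e_\theta=p/(1-\theta+\theta p)$, which is still of order $p$. The instances that approach this value contain states that a practice visits very rarely. We now bound how rare such visits can be.

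### 4.3 Bounded recurrence times

For nonnegative returns, define the power mean $M_q=(\sum_i\omega_iR_i^q)^{1/q}$. The baseline earns $M_1$, and $M_q$ increases to the best return as $q\to\infty$.

Let $\ell\ge2$, and write $L=\ell-1$ throughout. For $\theta<1-1/\ell$, let $\kappa=\kappa(\theta,\ell)$ be the solution in $(0,1)$ of

$$(1-\theta)\,\kappa^{\kappa}\left(\frac{L(1-\kappa)}{\theta}\right)^{1-\kappa}=1. \tag{4.4}$$

The logarithm of the left side is convex in $\kappa$, positive at $0$ and negative at $1$. So the solution exists and is unique.

**Theorem 4.4.** *Let $\lambda\in(0,1]$. Suppose that all $R_i\ge0$ and that recurrence times are at most $\ell$, for a real number $\ell\ge2$.*

1. *We have $V(\theta)\ge M_q$ for $q=1+\dfrac{\ln(1/(1-\theta))}{1+\ln\ell}$.*
2. *If $0<\theta'<\min\{\theta,1-1/\ell\}$, then $V(\theta)\ge(\theta-\theta')\,M_{1/\kappa(\theta',\ell)}$.*
3. *If $\theta<1-1/\ell$, then $V(\theta)\ge c\,M_{1/\kappa(\theta,\ell)}$, where $c>0$ depends only on $\theta$ and $\ell$.*
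4. *If $\theta>1-1/\ell$, then $V(\theta)\ge\big(1-\ell(1-\theta)\big)\max_iR_i$.*

The proof is in Appendix B. It averages a signed power of the certificate $Y$ in two ways. Along a practice, the average is at least $R_i^q$, because a negative entry must be offset by positive entries of comparable total weight. At a state, the average is bounded above in terms of $V(\theta)$.

For an integer $\ell\ge2$, let $G(p)$ be the infimum of $R^\star(\theta)$ over the instances in which:

- $\lambda=1$, all $R_i\ge0$, and recurrence times are at most $\ell$;
- the practices with return at least one have total share at least $p$.

**Theorem 4.5.** *Fix $\theta\in(0,1)$ and an integer $\ell\ge2$. As $p\to0$,*

$$G(p)=\begin{cases}\Theta\big(p^{\kappa(\theta,\ell)}\big)&\text{if }\theta<1-1/\ell,\\[2pt] \Theta\big(\ln\ln(1/p)/\ln(1/p)\big)&\text{if }\theta=1-1/\ell,\\[2pt] 1-\ell(1-\theta)+o(1)&\text{if }\theta>1-1/\ell.\end{cases}$$

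*The recommendation (4.2) achieves the lower bounds. The upper bounds hold already for deterministic transitions and rewards in $\{0,1\}$.*

The proof is in Appendix C. Since $M_q\ge p^{1/q}$ on these instances, neither the order $1/\kappa$ nor the fraction $1-\ell(1-\theta)$ in Theorem 4.4 can be increased. For example, $\kappa(1/2,9)=1/2$. With recurrence times of at most nine periods, advice that is followed half the time turns a share $p$ of successful practice into a return of order at least $\sqrt p$.

**Remark.** The exponent satisfies $\kappa<\kappa_0:=1+\ln(1-\theta)/\ln\ell$. Indeed, concavity gives $\theta=1-\ell^{-(1-\kappa_0)}\ge(1-\kappa_0)L/\ell$. Hence the left side of (4.4) at $\kappa_0$ is at most $\kappa_0^{\kappa_0}<1$.

For $\ell=2$ this gives $\kappa<1-\theta$. In the random walk example, pay reward one at a vertex of stationary probability $p$. The edges at that vertex have total share $2p$ and return $1/2$, so a controller can raise the probability to at least $G(2p)/2$. This special case yields the bound $p^{1-\theta}$ proposed by Azar et al. (1996), for each fixed $\theta\in(0,1)$ and all sufficiently small $p$.

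### 4.4 When can partial adherence be ignored?

Let $R^{\sf nom}$ be the optimal return under full adherence. There is a vector $h$ satisfying the optimality equation

$$R^{\sf nom}+h_s=\max_a\big\{r_{sa}+\lambda P_{sa}^\top h+(1-\lambda)p_0^\top h\big\}\qquad\text{for all }s. \tag{4.5}$$

For $\lambda<1$, take the optimal discounted value function. For $\lambda=1$, irreducibility of the baseline makes the MDP communicating, and (4.5) is its average-reward optimality equation (Puterman 1994, Chapters 8 and 9). A *nominal policy* $\pi_{\sf nom}$ chooses maximizers in (4.5).

**Theorem 4.6.**

1. *Suppose that all $R_i\ge0$, recurrence times are at most $\ell$, and $\mu_s>0$ for every state. Then every nominal policy satisfies*
$$R\big(\pi_{\sf eff}(\pi_{\sf nom})\big)\ge\big(1-\ell(1-\theta)\big)R^{\sf nom}.$$
2. *Let $\lambda=1$, let $\ell\ge2$ be an integer, let $\theta\le1-1/\ell$, and let $\eta\in(0,1)$. Some instance with rewards in $[0,1]$ satisfies the assumptions of statement 1 and has*
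$$R^{\sf nom}=1,\qquad R(\pi_{\sf base})\ge1-\eta,\qquad R\big(\pi_{\sf eff}(\pi_{\sf nom})\big)\le\eta$$
*for every nominal policy.*

The proof is in Appendix D. The harmful example of Grand-Clément and Pauphilet (2022) sends the DM to a state that the baseline never visits. Statement 2 shows that no such state is needed at or below the threshold.

## 5. Worst-case instances

Fix an integer $\ell\ge2$, a depth $J\ge1$ and a growth factor $\beta>0$, and let $\lambda=1$.

**MDP instance.** Generation $0$ is a directed cycle of length $\ell$, called the root. For each $j<J$, attach a new directed cycle of length $\ell$ at every state created in generation $j$. Each new cycle adds $L$ states, and these cycles form generation $j+1$. Generation $j\ge1$ thus has $\ell L^{j-1}$ cycles.

An action selects an outgoing arc. Arcs of the root pay one and all other arcs pay zero. Each cycle is a practice, with share proportional to $(\beta/L)^j$ in generation $j$. The pooled baseline is irreducible, and all recurrence times equal $\ell$.

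**Proposition 5.1.** *Let $\gamma=(1-\theta)\beta/(1+\theta\beta/L)$. Under any stationary recommendation, each cycle other than the root is traversed at least $\gamma/L$ times as often as its parent. The share of the root and the optimal return are*

$$p_J=\Big(1+\frac\ell L\sum_{j=1}^J\beta^j\Big)^{-1},\qquad R^\star(\theta)=\Big(1+\frac\ell L\sum_{j=1}^J\gamma^j\Big)^{-1}. \tag{5.1}$$

*Proof.* The stationary arc frequencies form a circulation. By flow conservation they are constant along each cycle of generation $J$. Removing these cycles and repeating shows that they are constant along every cycle.

At a state shared by a parent and a child, the baseline enters the child with odds $\beta/L$. The effective odds are smallest when the parent's arc is recommended. They then equal

$$\frac{(1-\theta)\beta/L}{1+\theta\beta/L}=\frac\gamma L .$$

The effective odds are the ratio of the frequencies of the two cycles. Recommending the parent's arc everywhere minimizes all these ratios at once. Summing over generations gives (5.1). ∎

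## 6. Extensions and discussion

### 6.1 Heterogeneous and uncertain adherence

Theorem 4.1 and Lemma 4.2 hold, with the same proofs, for known levels $\theta_s\in(0,1)$ that depend on the state. The feasible set of (4.1) grows with each $\theta_s$. The lower bounds on $V$ therefore hold with $\theta=\min_s\theta_s$.

The guarantee for (4.2) requires the adherence levels to be known. If the model is known and $\lambda<1$, a lower bound $\theta$ suffices. In that case Grand-Clément and Pauphilet (2022, Section 3.3) show that an optimal recommendation can be chosen to retain $R^\star(\theta)\ge V(\theta)$ under any adherence in $[\theta,1]$.

### 6.2 Limitations

The records are taken to be exact, and the practices may not use private information about transitions or rewards. In stochastic systems $\ell$ can be very large, and the expectile may then be the better bound. The program (4.1) applies in all cases.

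We prove the sharpness of Theorem 4.4 only for average rewards and integer $\ell$. The worst case for a fixed $\lambda<1$, and the effect of estimating the records from finite logs, remain open.

## Appendix A. Proof of Theorem 4.3

**Lower bound.** Set $f_i=c$ if $R_i>e_\theta$ and $f_i=(1-\theta)c$ otherwise, with $c>0$ chosen so that $\sum_i\omega_if_i=1$. This vector is feasible in (4.1) because $\bar f_s\le c$. The definition of $e_\theta$ gives $\sum_i\omega_if_i(R_i-e_\theta)=0$. Hence $R^\star(\theta)\ge V(\theta)\ge e_\theta$.

**Upper bound.** The case $n=1$ is immediate, so let $n\ge2$. Fix $\theta'\in(\theta,1)$ and a small $\delta>0$.

Create a state $s_{ij}$ for each ordered pair $i\ne j$. Only practices $i$ and $j$ visit it, with frequencies

$$d_j(s_{ij})=\frac{\lambda(1-\delta)}{n-1},\qquad d_i(s_{ij})=\frac{\lambda\delta}{n-1}.$$

If $\lambda<1$, add an initial state in which every practice has frequency $1-\lambda$. These records are admissible.

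As $\delta\to0$, we have $\omega_{j|s_{ij}}\to1$. For small $\delta$, every feasible $f$ therefore satisfies $f_i\ge(1-\theta')f_j$ for all $i,j$. With $m=\max_jf_j$, we obtain

$$\sum_i\omega_if_i(R_i-e_{\theta'})\le m\sum_i\omega_i(R_i-e_{\theta'})_+-(1-\theta')m\sum_i\omega_i(e_{\theta'}-R_i)_+=0 .$$

So $V(\theta)\le e_{\theta'}$, and Theorem 4.1 provides an instance with $R^\star(\theta)\le e_{\theta'}$. Finally, $e_{\theta'}\to e_\theta$ as $\theta'\downarrow\theta$, because the defining equation is continuous and has a unique root in $[\min_iR_i,\max_iR_i]$. ∎

## Appendix B. Proof of Theorem 4.4

### B.1 Two lemmas

Let $\varphi:[0,\infty)\to[0,\infty)$ be convex with $\varphi(0)=0$. Its *signed extension* is the nondecreasing function

$$\psi(y)=\begin{cases}\varphi(y)&\text{if }y\ge0,\\-L\,\varphi(-y/L)&\text{if }y<0.\end{cases}$$

Write $\psi_q$ for the signed extension of $y^q$.

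**Lemma B.1.** *Let $d$ be a probability vector whose entries are all at least $1/\ell$. If $R=\sum_sd_sy_s\ge0$, then $\sum_sd_s\psi(y_s)\ge\varphi(R)$.*

*Proof.* Convexity and $\varphi(0)=0$ imply that $\varphi$ is superadditive and that $t\varphi(y)\le\varphi(ty)$ for $t\ge1$.

If no $y_s$ is negative, the claim is Jensen's inequality. Otherwise, put

$$b=L/\ell,\qquad A=\sum_sd_s(y_s)_+,\qquad B=\sum_sd_s(-y_s)_+,$$

so that $A-B=R$. The positive entries have total weight at most $b$. Padding with zeros up to weight $b$ and applying Jensen's inequality shows that they contribute at least $b\varphi(A/b)$.

For a negative entry, $\ell d_s\ge1$ gives

$$d_sL\,\varphi(|y_s|/L)=b\,(\ell d_s)\,\varphi(|y_s|/L)\le b\,\varphi(d_s|y_s|/b).$$

By superadditivity, the negative entries contribute at least $-b\varphi(B/b)$. Hence

$$\sum_sd_s\psi(y_s)\ge b\varphi(A/b)-b\varphi(B/b)\ge b\varphi(R/b)\ge\varphi(R).\qquad∎$$

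**Lemma B.2.** *Let $q>1$ and $k>0$ satisfy*

$$k+L(q-1)(k/q)^{q/(q-1)}\le1. \tag{B.1}$$

*Then $\psi_q(y)\le N^{q-1}\big((1-k)N+ky\big)$ for all $N>0$ and $y\le N$. If $\theta<1-1/\ell$, then (B.1) holds with equality for $k=1-\theta$ and $q=1/\kappa(\theta,\ell)$.*

*Proof.* By homogeneity, take $N=1$. Condition (B.1) gives $k<1$. So for $0\le y\le1$ we have $y^q\le y\le1-k+ky$.

For $y=-Lz<0$, the claim reads $L(kz-z^q)\le1-k$. The maximum of $kz-z^q$ over $z\ge0$ is $(q-1)(k/q)^{q/(q-1)}$, so this follows from (B.1).

For $k=1-\theta$ and $q=1/\kappa$, equality in (B.1) means

$$L\,\frac{1-\kappa}{\kappa}\big((1-\theta)\kappa\big)^{1/(1-\kappa)}=\theta.$$

Raising both sides to the power $1-\kappa$ gives (4.4). ∎

### B.2 Reduction to a single state

If $V(\theta)=0$, then all returns vanish and there is nothing to prove. Otherwise, rescale the returns so that $V(\theta)=1$, and take $Y$ from Lemma 4.2. Applying Lemma B.1 on the support of each $d_i$ gives

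$$\sum_i\omega_i\varphi(R_i)\le\sum_{i,s}\omega_id_i(s)\psi(Y_{is})=\sum_s\mu_s\sum_{i\in I_s}\omega_{i|s}\psi(Y_{is}). \tag{B.2}$$

Fix a state $s$ with $\mu_s>0$. Let $Y$ now denote the random variable that equals $Y_{is}$ with probability $\omega_{i|s}$, and let $m$ be its maximum. By (4.3),

$$\theta m+(1-\theta)\mathbb EY\le1,\qquad\text{equivalently}\qquad(1-\theta)(m-\mathbb EY)\ge m-1. \tag{B.3}$$

Suppose that $\varphi(y)\ge y^q$ and that (B.3) implies $\mathbb E\psi(Y)\le C$. Then (B.2) gives $M_q^q\le C$, which after undoing the scaling is $V(\theta)\ge C^{-1/q}M_q$. It remains to find $C$ in each case. We may assume $m>0$, since otherwise $\mathbb E\psi(Y)\le0$.

### B.3 The four statements

**Statement 1.** Put $t=\ln(1/(1-\theta))$ and $k=q(1-\theta)$. The choice of $q$ gives $(1-\theta)^{1/(q-1)}=1/(e\ell)$. Since $L/(e\ell)<1/e<\ln\ell$, the left side of (B.1) is

$$e^{-t}\Big[1+(q-1)\Big(1+\frac{L}{e\ell}\Big)\Big]\le e^{-t}(1+t)\le1 .$$

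Apply Lemma B.2 with $N=m$, then (B.3), then convexity of $y^q$:

$$\mathbb E\psi_q(Y)\le m^q-qm^{q-1}(1-\theta)(m-\mathbb EY)\le m^q+qm^{q-1}(1-m)\le1 .$$

So $C=1$ works.

**Statement 2.** Take $q=1/\kappa(\theta',\ell)$ and $k=1-\theta'$. Lemma B.2 with $N=m$, together with (B.3), gives

$$\mathbb E\psi_q(Y)\le m^{q-1}\Big(m-\frac{1-\theta'}{1-\theta}(m-1)\Big).$$

The right side is nonpositive when $m\ge(1-\theta')/(\theta-\theta')$. For smaller $m$, we have $\mathbb E\psi_q(Y)\le m^q\le(\theta-\theta')^{-q}$. So $C=(\theta-\theta')^{-q}$ works.

**Statement 3.** Take $q=1/\kappa(\theta,\ell)$. At this exponent Lemma B.2 has no slack, so we shift the power. Let

$$\varphi(y)=(y+K)^q-K^q\ge y^q,$$

with $K>0$ chosen as follows. Equation (4.4) gives $(L(1-\kappa)/\theta)^{1-\kappa}>1/(1-\theta)>1$, and hence $L(1-\kappa)/\theta>1/(1-\theta)$. Equivalently, $\theta q/(q-1)<(1-\theta)L$. We can therefore fix $K$ so large that

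$$\theta\,\frac{qK+1}{q-1}+1<(1-\theta)LK .$$

For $m>1$, define $N>0$ by $N^{q-1}=(m+K)^q/(m-1)$. Then

$$N=m\,(1+K/m)^{q/(q-1)}(1-1/m)^{-1/(q-1)},$$

so $N-m\to(qK+1)/(q-1)$ as $m\to\infty$. Thus there is $m_0\ge1/\theta$, depending only on $\theta$ and $\ell$, such that

$$\theta N-(1-\theta)LK\le\theta m-1\qquad\text{for all }m\ge m_0. \tag{B.4}$$

We claim that, for $m\ge m_0$ and $y\le m$,

$$\psi(y)\le LK^q+N^{q-1}\big(\theta m+(1-\theta)y-1\big). \tag{B.5}$$

At $y=0$ the right side is nonnegative, because $\theta m\ge1$. At $y=m$ it equals $LK^q+(m+K)^q\ge\varphi(m)$. By convexity of $\varphi$, (B.5) holds on $[0,m]$.

For $y<0$, Lemma B.2 with $k=1-\theta$ gives

$$\psi(y)=LK^q+\psi_q(y-LK)\le LK^q+N^{q-1}\big(\theta N+(1-\theta)(y-LK)\big),$$

and (B.4) completes the proof of (B.5).

Taking expectations in (B.5) and using (B.3), we obtain $\mathbb E\psi(Y)\le LK^q$ when $m\ge m_0$. When $m<m_0$, monotonicity gives $\mathbb E\psi(Y)\le\varphi(m_0)$. So $C=\max\{LK^q,\varphi(m_0)\}$ works.

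**Statement 4.** Let $m^\ast$ be the largest of all the $Y_{is}$. Then $m^\ast\ge\max_iR_i\ge0$. Whenever $d_i(s)>0$,

$$0\le R_i\le d_i(s)Y_{is}+(1-d_i(s))m^\ast,$$

so $Y_{is}\ge-Lm^\ast$. Applying (4.3) at a state where $m^\ast$ is attained gives

$$V(\theta)\ge\theta m^\ast-(1-\theta)Lm^\ast=\big(1-\ell(1-\theta)\big)m^\ast\ge\big(1-\ell(1-\theta)\big)\max_iR_i.\qquad∎$$

## Appendix C. Proof of Theorem 4.5

Constants depend only on $\theta$ and $\ell$. The lower bounds use Theorems 4.1 and 4.4 together with $M_q\ge p^{1/q}$. The upper bounds use Proposition 5.1.

**Case $\theta<1-1/\ell$.** Statement 3 of Theorem 4.4 gives $G(p)\ge cp^\kappa$.

For the upper bound, take $\beta=L(1-\kappa)/(\theta\kappa)$. Then $1+\theta\beta/L=1/\kappa$, so $\gamma=(1-\theta)\kappa\beta$. Equation (4.4) says that $(1-\theta)\kappa\beta^{1-\kappa}=1$. Hence $\beta>1$ and $\gamma=\beta^\kappa$.

By (5.1), $p_J\ge c_1\beta^{-J}$ for some $c_1>0$, and $R^\star(\theta)\le\beta^{-\kappa J}$. For small $p$, take the largest $J$ with $c_1\beta^{-J}\ge p$. Then $G(p)\le(\beta p/c_1)^\kappa$.

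**Case $\theta=1-1/\ell$.** Put $u=\ln(1/p)$. For small $\delta>0$, let $\theta'=\theta-\delta$ and $\kappa'=\kappa(\theta',\ell)$. By the remark in Section 4.3, $\kappa'\to0$ as $\delta\to0$. Taking logarithms in (4.4) gives

$$(1-\kappa')\ln\frac{L(1-\theta')}{\theta'}=\kappa'\ln\frac1{\kappa'}+(1-\kappa')\ln\frac1{1-\kappa'}+\kappa'\ln\frac1{1-\theta'} .$$

All three terms on the right are nonnegative. Since $L(1-\theta)=\theta$, the left side is at most $C_1\delta$ for some constant $C_1$.

Choose $\delta=(\ln u)/(C_1u)$. Then $\kappa'\ln(1/\kappa')\le(\ln u)/u$. The function $z\ln(1/z)$ increases on $(0,1/e)$, so $\kappa'\le1/u$ for large $u$. Statement 2 of Theorem 4.4 now gives $G(p)\ge\delta p^{\kappa'}\ge\delta/e$.

For the upper bound, take $\beta=J\ge2$. Then $\gamma=(1+\ell/J)^{-1}$, so $\gamma^j\ge e^{-\ell}$ for all $j\le J$. By (5.1),

$$R^\star(\theta)\le e^\ell/J,\qquad p_J\ge1/(5J^J).$$

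The largest $J$ with $5J^J\le1/p$ is asymptotic to $u/\ln u$, which gives the bound.

**Case $\theta>1-1/\ell$.** Statement 4 of Theorem 4.4 gives $G(p)\ge1-\ell(1-\theta)$.

Let $\beta\to\infty$, so that $\gamma\to L(1-\theta)/\theta<1$, and then let $J\to\infty$. The return in (5.1) tends to

$$\Big(1+\frac{\ell(1-\theta)}{1-\ell(1-\theta)}\Big)^{-1}=1-\ell(1-\theta).$$

Each of these instances counts toward $G(p)$ once $p\le p_J$. ∎

## Appendix D. Proof of Theorem 4.6

**Statement 1.** Define the gaps

$$D_{sa}=R^{\sf nom}+h_s-r_{sa}-\lambda P_{sa}^\top h-(1-\lambda)p_0^\top h .$$

By (4.5), they are nonnegative and vanish on nominal actions. By (3.1), every occupancy measure $x$ has return $R^{\sf nom}-\sum_{s,a}x_{sa}D_{sa}$.

Apply this identity to $x^i$. Since $R_i\ge0$, for $i\in I_s$ we obtain

$$d_i(s)\sum_a\pi_i(s)_aD_{sa}\le R^{\sf nom}.$$

So the expected gap of $\pi_i(s)$ is at most $\ell R^{\sf nom}$. In every state the baseline is a mixture of these distributions, and it obeys the same bound.

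The expected gap of the effective policy is therefore at most $(1-\theta)\ell R^{\sf nom}$ in every state. Applying the identity to its occupancy measure proves the claim.

**Statement 2.** Start from the instance of Section 5. At one root state, replace the attached subtree by a single cycle $C$ of length $\ell$ whose arcs pay $1-\eta/2$. Give $C$ the share $1-\eta/2$, and keep the other shares in their original proportions. Then $R(\pi_{\sf base})\ge(1-\eta/2)^2\ge1-\eta$.

Only the arcs of the root pay one, so $R^{\sf nom}=1$. Every invariant occupancy measure of a nominal policy has zero gap and hence return one. It must then be supported on the root arcs. So a nominal policy chooses the root arc at every root state.

Recommend such a policy, and measure the frequency of each cycle relative to that of the root.

- The cycle $C$ has relative frequency at most $(1-\theta)/\theta$. The two rewarding cycles thus total at most $1/\theta$.
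- The remaining $L$ subtrees contain $L^j$ cycles in generation $j$. By the argument of Proposition 5.1, their total relative frequency is at least $\sum_{j=1}^J\gamma^j$.

Therefore

$$R\big(\pi_{\sf eff}(\pi_{\sf nom})\big)\le\Big(\theta\sum_{j=1}^J\gamma^j\Big)^{-1}.$$

As $\beta\to\infty$, we have $\gamma\to L(1-\theta)/\theta\ge1$. Choosing $J>1/(\theta\eta)$, and then $\beta$ large, makes the right side at most $\eta$. ∎
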